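\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\DA}{\Delta A}
\newcommand{\Dr}{\Delta r}
\newcommand{\tA}{\tilde A}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tT}{\tilde T}
\newcommand{\chisp}{\chi_{\rm sp}}
\newcommand{\trace}{\mathop{\rm tr}}

\title{Spectral Condition Numbers of Products of Orthogonal Projections and Successive Least Squares Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many iterative methods use the residual of one least squares problem as the right side of the next. The usual bound on the sensitivity of the last residual adds the matrix condition numbers of the $k$ steps. They are proved here to add in squares. For full rank matrices, and for changes measured against the initial vector, the condition number is less than $\sqrt e$ times the root of the sum of squares. Its worst value is found exactly for any prescribed matrix condition numbers and relative length of the last residual. The underlying inequality for products of $k\ge2$ orthogonal projections holds for perturbations of any size, with best constant $(1+1/(k-1))^{(k-1)/2}$. When corresponding factors differ by at most $\delta$ and $k\delta^2\le3/2$, the greatest distance between two products is given in closed form. When the perturbations are placed side by side and measured by one scaled spectral norm, the worst condition number over all dimensions has order $k^{1/4}$.
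\end{abstract}

\section{Introduction}

\subsection{Purpose}

An algorithm seldom forms just one least squares residual. Modified Gram--Schmidt orthogonalization, Kaczmarz's method, backfitting in regression, and alternating projections all contain the recurrence
\begin{equation}\label{eqn:problem}
r_0=b,\qquad x_j=\arg\min_u\|r_{j-1}-A_ju\|_2,\qquad r_j=r_{j-1}-A_jx_j,\qquad 1\le j\le k .
\end{equation}
How does ill-conditioning accumulate along this recurrence?

One might expect $k$ errors to accumulate like $\sqrt k$ when they are random and like $k$ when they are chosen to do the most harm. This paper shows that, for errors in full rank matrices $A_j$, the worst case already grows like $\sqrt k$, and it determines the constant. If a single spectral norm limits all the errors together, then the worst case grows like $k^{1/4}$. Neither statement assumes anything about the angles between the column spaces, the order of the steps, or convergence.

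Section \ref{sec:definition} defines the condition numbers. The results and an example are in section \ref{sec:description}, and the proofs are in section \ref{sec:derivation}. Section \ref{sec:comparison} relates them to earlier bounds. Section \ref{sec:discuss} treats Kaczmarz's method and relaxation, and lists what is left open.

\subsection{Prior Work}

The perturbation theory of one orthogonal projection goes back to \citet{Wedin1973} and \citet{Stewart1977}; \citet{Xu2020} gives recent refinements. \citet{Grcar2010} estimated the spectral condition number of one residual within a factor of $\sqrt2$. When changes are measured against $b$, his estimate is at most the matrix condition number. He gave iterative algorithms as a reason for the study and applied the estimate to a single step. He also showed that adding the condition numbers for two parts of the data overestimates the joint condition number by at most a factor of $2$. These two remarks prompt the present question, in which the data have $k$ parts.

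Products of projections are ordinarily compared by changing one factor at a time, as in \citet[sec.\ 1]{Kopecka2017}. The resulting bound is linear in $k$. Square roots are known in two neighboring problems. \citet{Elfving2014} bounded the effect on Kaczmarz's method of noise in the right side, with the projections held fixed. The quantum union bounds of \citet{Sen2012} and \citet{Gao2015} limit how far a product of projections moves a vector that each factor nearly fixes; see also \citet{ODonnell2022}. A square root law for the difference of two arbitrary products does not seem to have been stated, nor does the fourth root law.

\section{Condition numbers}
\label{sec:definition}

\subsection{Two ways to measure the perturbations}

All matrices are real, unmarked norms are $2$-norms, $b\ne0$, and $k\ge2$. Each $A_j$ has $m$ rows and full column rank. Let
\[
Q_j=I-A_jA_j^\dag,\qquad T=Q_k\cdots Q_1,\qquad \kappa_j=\frac{\|A_j\|}{\sigma_{\min}(A_j)},\qquad \sigma=\min_j\sigma_{\min}(A_j),
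\]
so that $r_k=Tb$. A tilde marks the same quantities for $\tA_j=A_j+\DA_j$, and $\Dr_k=\tilde r_k-r_k$. The vector $b$ is held fixed, because a change $\Delta b$ adds at most $\|\Delta b\|$ to $\|\Dr_k\|$.

Put $\DA_j=\varepsilon E_j$, and let a dot denote the derivative at $\varepsilon=0$. Following \citet{Rice1966}, a condition number is an induced norm of this derivative. Two are considered:
\begin{equation}\label{eqn:definitions}
\chi=\max_{\|E_j\|\le\|A_j\|\text{ for all }j}\frac{\|\dot r_k\|}{\|b\|},
\qquad
\chisp=\max_{\|[E_1\ \cdots\ E_k]\|\le\sigma}\frac{\|\dot r_k\|}{\|b\|}.
\end{equation}
The first allows the same relative error at every step. The second suits one sweep through the blocks of $A=[A_1\ \cdots\ A_k]$ when $\DA=[\DA_1\ \cdots\ \DA_k]$ is small in the spectral norm. The matrix $A$ need not have full rank. If its blocks are unit columns, then the scale factor $\sigma$ is $1$.

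\subsection{Gaps and the additive bound}

The gap at step $j$ is $\delta_j=\|\tQ_j-Q_j\|$. If $\|\DA_j\|<\sigma_{\min}(A_j)$, then the two projections have equal rank, and in that case $\delta_j=\|\tQ_j(I-Q_j)\|$ \citep{Stewart1990}. Since $\tQ_j(I-Q_j)=-\tQ_j\,\DA_jA_j^\dag$,
\begin{equation}\label{eqn:gap}
\delta_j\le\kappa_j\,\|\DA_j\|/\|A_j\| .
\end{equation}
Replacing the factors of $T$ one at a time gives
\begin{equation}\label{eqn:additive}
\|\tT-T\|\le\delta_1+\cdots+\delta_k,\qquad\text{hence}\qquad\chi\le\kappa_1+\cdots+\kappa_k .
\end{equation}

\section{Conditioning of successive residuals}
\label{sec:description}

\subsection{The condition numbers}

Define $\theta\in[0,\pi/2]$ by $\sin\theta=\|r_k\|/\|b\|$. For a single step this would be the angle between $b$ and the column space. The largest value of $\chi$ among all problems with given $\kappa_1,\dots,\kappa_k$ and $\theta$ is
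\begin{equation}\label{eqn:Phi}
\boxed{\;\Phi=\inf_{s>0}\sqrt{\frac{W(s)-\sin^2\theta}{s}}\;}
\qquad\text{where}\quad W(s)=\prod_{j=1}^k(1+s\kappa_j^2).
\end{equation}
For two steps the formula is a law of cosines, $\Phi^2=\kappa_1^2+\kappa_2^2+2\kappa_1\kappa_2\cos\theta$. For any number of steps,
\begin{equation}\label{eqn:limits}
\sqrt{\textstyle\sum_j\kappa_j^2}\;\le\;\Phi\;\le\;c_k\sqrt{\textstyle\sum_j\kappa_j^2},
\qquad c_k=\Big(1+\frac1{k-1}\Big)^{(k-1)/2}<\sqrt e .
\end{equation}
To measure changes against a nonzero $r_k$ instead of $b$, multiply by $\csc\theta$.

The supremum of the second condition number, over all problems with $k$ steps in all dimensions, satisfies
\begin{equation}\label{eqn:fourth}
2k\Big(\frac3{2k+3}\Big)^{3/4}\Big(\frac{2k}{2k+3}\Big)^{k/2}\;\le\;\sup\chisp\;\le\;\boxed{\sqrt{2+\sqrt{8k}}}\;.
\end{equation}
Both limits are asymptotic to multiples of $k^{1/4}$. The coefficients are $2(3/(2e))^{3/4}\approx1.28$ and $8^{1/4}\approx1.68$.

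\subsection{Finite perturbations}

The square root law needs no higher order terms. For any two sequences of orthogonal projections,
\begin{equation}\label{eqn:main}
\boxed{\;\|\tQ_k\cdots\tQ_1-Q_k\cdots Q_1\|\le c_k\sqrt{\textstyle\sum_j\|\tQ_j-Q_j\|^2}\;}
\end{equation}
and the constant $c_k$ is approached as the gaps tend to zero.

The worst case can also be found for gaps of a fixed size. For $0<\delta<1$, let $\Omega_k(\delta)$ be the supremum of $\|\tT-T\|$ over all dimensions and all projections with every $\delta_j\le\delta$. Put $w=\sqrt{1-\delta^2}$, and define $R>1$, $G$, and $H$ by
\begin{equation}\label{eqn:RGH}
R-\frac1R=\frac{4w}{(k-1)\delta^2},\qquad G=1+\frac{\delta^2(R-1)^2}{4R},\qquad H=\frac{(1+w)^2+R\delta^2}4 .
\end{equation}
Then
\begin{equation}\label{eqn:Omega}
\boxed{\;\Omega_k(\delta)=2H\sqrt{G^{k-2}/R}\;}\qquad\text{provided}\quad k\delta^2\le3/2 .
\end{equation}
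For instance, $\Omega_2(\delta)=\delta(1+\sqrt{1-\delta^2})$ for $\delta\le\sqrt3/2$. The restriction excludes only cases where the bound $c_k\sqrt k\,\delta$ exceeds $\sqrt3$, which is close to the trivial bound of $2$.

\subsection{Conditioning example}
\label{sec:example}

Let $m=2$, and let the $A_j$ alternate between two unit columns. The residuals then alternate between two lines that meet at some angle $\psi$. If $b$ is a unit vector on the second line, then $\|r_k\|=\cos^k\psi$. Turning each line away from the other by the angle $\varepsilon$ gives
\[
\|\tilde r_k\|=\cos(\psi+\varepsilon)\cos^{k-1}(\psi+2\varepsilon),
\]
so $\chi\ge(2k-1)\sin\psi\cos^{k-1}\psi$. Choose $\sin^2\psi=1/k$. Every $\kappa_j$ is $1$, and therefore
\[
\frac{2k-1}{c_k\sqrt k}\le\chi\le c_k\sqrt k .
\]
For a million steps the condition number lies between $1213$ and $1649$, while equation (\ref{eqn:additive}) gives $10^6$. Thus the order $\sqrt k$ occurs even when two matrices, and their errors, are reused throughout.

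\section{Derivation of the condition numbers}
\label{sec:derivation}

\subsection{A quadratic form for pairs of residuals}
\label{sec:form}

Assume from now on that $\|b\|=1$. For $R\ge1$ let
\[
N_R(u,v)=\|u+v\|^2+R\,\|u-v\|^2 .
\]
The point of this form is that one step increases it by a factor that is quadratic in the gap.\footnote{Following a product and its variation together in a doubled space is a familiar device in similarity problems for operators \citep{Pisier2001}. The formula used for the norm of an oblique projection is classical; see \citet{Szyld2006}.}

\begin{lemma}\label{lem:step}
If $Q$ and $\tQ$ are orthogonal projections with $\|\tQ-Q\|\le\delta$, then for all $u$, $v$ and $R\ge1$,
\[
N_R(\tQ u,Qv)\le\Big(1+\frac{\delta^2(R-1)^2}{4R}\Big)N_R(u,v).
\]
\end{lemma}

\begin{proof}
Let $\bar Q=(\tQ+Q)/2$ and $D=(\tQ-Q)/2$. In the coordinates $u+v$ and $\sqrt R\,(u-v)$, the form $N_R$ is the squared length, and the map $(u,v)\mapsto(\tQ u,Qv)$ has the matrix
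\begin{equation}\label{eqn:M}
M=\begin{bmatrix}\bar Q&D/\sqrt R\\ \sqrt R\,D&\bar Q\end{bmatrix}.
\end{equation}
This map is idempotent. In an orthonormal basis that begins with a basis for its range, it becomes $\left[\begin{smallmatrix}I&F\\0&0\end{smallmatrix}\right]$. Hence $\|M\|^2\le1+\|F\|^2$, where
\[
\|F\|=\|M-M^t\|=\Big(\sqrt R-\frac1{\sqrt R}\Big)\|D\|\le\frac{\delta(R-1)}{2\sqrt R}.
\]
\end{proof}

Both sequences of residuals start at $b$, and $N_R(b,b)=4$. Applying the lemma $k$ times gives
\begin{equation}\label{eqn:product}
\|\tilde r_k+r_k\|^2+R\,\|\Dr_k\|^2\le4\prod_j\Big(1+\frac{\delta_j^2(R-1)^2}{4R}\Big)\le4\prod_j\Big(1+\frac{R\delta_j^2}4\Big).
\end{equation}

Take $\DA_j=\varepsilon E_j$ with $\|E_j\|\le\|A_j\|$, so that $\delta_j\le\varepsilon\kappa_j$ for small $\varepsilon>0$. Choose $R=4s/\varepsilon^2$ and let $\varepsilon\to0$. Equation (\ref{eqn:product}) becomes $\sin^2\theta+s\|\dot r_k\|^2\le W(s)$. This holds for every $s>0$, so $\chi\le\Phi$.

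The lower limit in equation (\ref{eqn:limits}) follows from $W(s)-1\ge s\sum\kappa_j^2$. The upper limit follows from the inequality of arithmetic and geometric means:\footnote{This estimate for a polynomial with negative roots also appears in the work of \citet{Gurvits2008} on permanents.}
\begin{equation}\label{eqn:means}
\inf_{s>0}\frac{W(s)}s\le\min_{s>0}\frac1s\Big(1+\frac sk\sum_j\kappa_j^2\Big)^k=c_k^2\sum_j\kappa_j^2 .
\end{equation}
The minimum occurs at $s\sum\kappa_j^2=k/(k-1)$. Equality holds in (\ref{eqn:means}) when the $\kappa_j$ are equal.

For arbitrary orthogonal projections, the choice $R=4s$ in equation (\ref{eqn:product}) shows
\[
\|\tT-T\|^2\le\frac1s\prod_j(1+s\delta_j^2)
\]
for $s\ge1/4$. The same is true for $0<s<1/4$ because $\|\tT-T\|\le2$. Equation (\ref{eqn:means}), with $\delta_j$ in place of $\kappa_j$, now proves equation (\ref{eqn:main}).

\subsection{Attainment of the bound on $\chi$}
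\label{sec:attain}

Let $\kappa_j\ge1$ and $\theta$ be given. Put
\[
W_j(s)=\prod_{i\le j}(1+s\kappa_i^2),\qquad V_j=W_j-sW_j' ,
\]
where the prime on $W_j$ is the derivative in $s$. Then $V_0=1$, $W_0'=0$, and
\begin{equation}\label{eqn:recurrence}
W_j'=(1+s\kappa_j^2)W_{j-1}'+\kappa_j^2W_{j-1},\qquad V_j=V_{j-1}-s^2\kappa_j^2W_{j-1}' .
\end{equation}
The polynomial $V_k$ equals $1$ at $s=0$, and its leading coefficient is negative because $k\ge2$. Fix $s\ge0$ with $V_k(s)=\sin^2\theta$. By equation (\ref{eqn:recurrence}), $V_0\ge V_1\ge\cdots\ge V_k\ge0$.

Split $\reals^5$ orthogonally into two planes $X$ and $Y$ and the line through a unit vector $e_5$. Let $b$ be a unit vector in $X$. The matrices $A_j$ and $E_j$ will be chosen in turn so that
\begin{equation}\label{eqn:induction}
r_j\in X,\qquad\dot r_j\in Y,\qquad\|r_j\|^2=V_j,\qquad\|\dot r_j\|^2=W_j' .
\end{equation}
These conditions hold for $j=0$. Suppose they hold for $j-1$, and let $\eta=\|\dot r_{j-1}\|$. By equation (\ref{eqn:recurrence}) there are orthonormal bases $u_1,u_2$ of $X$ and $v_1,v_2$ of $Y$ in which
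\[
r_{j-1}=\sqrt{V_j}\,u_1+s\kappa_j\eta\,u_2,\qquad\dot r_{j-1}=\eta\,v_1 .
\]
Choose
\[
A_j=[\,u_2\ \ v_2\ \ \kappa_je_5\,],\qquad E_j=-\kappa_j[\,v_1\ \ u_1\ \ 0\,].
\]
The matrix $A_j$ has condition number $\kappa_j$, and $\|E_j\|=\|A_j\|$. The derivative of the projection is $-Q_jE_jA_j^\dag$ plus its transpose \citep{Golub1973}, so
\[
Q_j=u_1u_1^t+v_1v_1^t,\qquad\dot Q_j=\kappa_j(v_1u_2^t+u_1v_2^t+u_2v_1^t+v_2u_1^t).
\]
Therefore $r_j=\sqrt{V_j}\,u_1$ and
\[
\dot r_j=Q_j\dot r_{j-1}+\dot Q_jr_{j-1}=(1+s\kappa_j^2)\,\eta\,v_1+\kappa_j\sqrt{V_j}\,v_2 .
\]
Since $V_j=W_{j-1}-s(1+s\kappa_j^2)W_{j-1}'$, the squared length of $\dot r_j$ is $(1+s\kappa_j^2)W_{j-1}'+\kappa_j^2W_{j-1}=W_j'$. This proves equation (\ref{eqn:induction}).

The finished problem has $\|r_k\|=\sin\theta$ and $\chi^2\ge W'(s)$. If $s>0$, then $W'(s)=(W(s)-\sin^2\theta)/s\ge\Phi^2$. If $s=0$, then $\sin\theta=1$ and $W'(0)$ is the limit of that quotient, so again $W'(s)\ge\Phi^2$. Hence $\chi=\Phi$.

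For $\theta=0$ and all $\kappa_j=1$ this problem has $\chi=c_k\sqrt k$. In view of equation (\ref{eqn:gap}), the constant in equation (\ref{eqn:main}) cannot be reduced.

\subsection{Finite gaps, upper bound}
\label{sec:finite-upper}

In this section and the next, $R$, $G$, and $H$ have the values in equation (\ref{eqn:RGH}). Write $\delta=\sin2\phi$ with $0<\phi<\pi/4$, and abbreviate $C=\cos\phi$ and $S=\sin\phi$. Then $w=C^2-S^2$ and
\begin{equation}\label{eqn:GH}
G=(C^2+RS^2)(S^2+RC^2)/R,\qquad H=C^2(C^2+RS^2).
\end{equation}
Lemma \ref{lem:step} can be improved at the first step, where the two residuals are equal, and at the last step, where only their difference matters. Both improvements come from the next lemma.

\begin{lemma}\label{lem:ends}
If $k\delta^2\le3/2$, then the matrices $\bar Q$ and $D$ in the proof of lemma \ref{lem:step} satisfy $\|\bar Q^2+RD^2\|\le H$.
\end{lemma}

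\begin{proof}
The first task is to show $R\ge1+1/w$. Since $R-1/R$ increases with $R$, equation (\ref{eqn:RGH}) makes this inequality equivalent to
\[
(k-1)\delta^2(1+2w)\le4w^2(1+w).
\]
The hypothesis gives $w\ge1/2$ and $(k-1)\delta^2\le1/2+w^2$. These suffice, because
\[
4w^2(1+w)-(\tfrac12+w^2)(1+2w)=(w-\tfrac12)(2w^2+4w+1)\ge0 .
\]

Expanding the squares shows $D^2=\bar Q-\bar Q^2$. Thus $\bar Q^2+RD^2=h(\bar Q)$ for $h(\mu)=\mu^2+R\mu(1-\mu)$. Each eigenvalue $\mu$ of $\bar Q$ lies in $[0,1]$ and satisfies $\mu(1-\mu)\le\|D\|^2\le C^2S^2$, so $\mu\le S^2$ or $\mu\ge C^2$. Since $0\le h(\mu)\le h(1-\mu)$ for $0\le\mu\le1/2$, it is enough to bound $h$ on $[C^2,1]$. On that interval
\[
h'(\mu)=R-2(R-1)\mu\le1-(R-1)w\le0 ,
\]
so $h(\mu)\le h(C^2)=H$.
\end{proof}

At the first step, $N_R(\tilde r_1,r_1)=4\,b^t(\bar Q^2+RD^2)\,b\le4H$. Each of the next $k-2$ steps multiplies the form by at most $G$. At the last step, $\sqrt R\,\Dr_k$ is produced by the second block row of the matrix (\ref{eqn:M}), and the squared norm of that row is $\|RD^2+\bar Q^2\|\le H$. Altogether,
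\begin{equation}\label{eqn:finite}
R\,\|\Dr_k\|^2\le4H^2G^{k-2}.
\end{equation}

\subsection{Finite gaps, attainment}
\label{sec:finite-lower}

The following construction gives equality in equation (\ref{eqn:finite}). It works for every $0<\delta<1$.

Split $\reals^4$ into orthogonal planes $X$ and $Y$. For a nonzero vector with components $p\in X$ and $q\in Y$, call $\|p\|^2+R\|q\|^2$ its \emph{weight}, and call the fraction of the weight due to $R\|q\|^2$ its \emph{share}. Let
\[
\alpha=\frac{RS^2}{C^2+RS^2},\qquad\beta=\frac{S^2}{S^2+RC^2}.
\]
Then $\alpha>\beta$ because $R>1$. Moreover
\begin{equation}\label{eqn:balance}
k\alpha-(k-2)\beta=1 ,
\end{equation}
since clearing denominators turns this equation into $(k-1)C^2S^2(R^2-1)=Rw$, which defines $R$.

Given orthonormal bases $u_1,u_2$ of $X$ and $v_1,v_2$ of $Y$, let $Q$ be the orthogonal projection onto the span of $Cu_1+Sv_1$ and $Su_2+Cv_2$. Then
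\begin{align*}
Q(RCu_1+Sv_1)&=(S^2+RC^2)(Cu_1+Sv_1),\\
Q(RSu_2+Cv_2)&=(C^2+RS^2)(Su_2+Cv_2).
\end{align*}
The share changes from $\beta$ to $\alpha$ in the first line, and from $1-\alpha$ to $1-\beta$ in the second. In both lines the weight is multiplied by $G$, by equation (\ref{eqn:GH}).

Now let $r$ be any vector whose share lies between $\beta$ and $1-\alpha$, say $\lambda\beta+(1-\lambda)(1-\alpha)$ with $0\le\lambda\le1$. Scale $RCu_1+Sv_1$ and $RSu_2+Cv_2$ to have $\lambda$ and $1-\lambda$ times the weight of $r$. Their sum has the weight and share of $r$, so its components in $X$ and $Y$ have the same lengths as those of $r$. After the two bases are rotated, the sum equals $r$. Thus some projection of this kind multiplies the weight of $r$ by $G$ and raises its share by $\alpha-\beta$.

Begin with $b=u_1$. Then $r_1=C(Cu_1+Sv_1)$ has weight $H$ and share $\alpha$. By equation (\ref{eqn:balance}), the numbers $\alpha+(j-1)(\alpha-\beta)$ for $1\le j\le k-1$ run from $\alpha$ to $1-\alpha$. All lie in the permitted interval, so the preceding step can be applied $k-1$ times. The last residual has weight $HG^{k-1}$ and share $1-\beta$. Because $G(1-\beta)=H$, its component $q$ in $Y$ satisfies $R\|q\|^2=H^2G^{k-2}$.

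Finally let $J$ be the reflection that fixes $X$ and negates $Y$, and put $\tQ_j=JQ_jJ$. In the bases of step $j$,
\[
Q_j-\tQ_j=2CS\,(u_1v_1^t+v_1u_1^t+u_2v_2^t+v_2u_2^t),
\]
so every gap is $\delta$. Since $Jb=b$, it follows that $\tilde r_k=Jr_k$ and $\|\Dr_k\|=2\|q\|$. This is equality in (\ref{eqn:finite}), and it proves equation (\ref{eqn:Omega}).

With no restriction on $k\delta^2$, the construction and equation (\ref{eqn:product}) still give
\begin{equation}\label{eqn:bracket}
2H\sqrt{G^{k-2}/R}\le\Omega_k(\delta)\le2\sqrt{G^k/R}.
\end{equation}

\subsection{One spectral norm, upper bound}
\label{sec:spectral-upper}

Suppose the $\tA_j$ also have full column rank. The transposed problem runs the recurrence backwards. For a unit vector $y=y_k$, let
\[
y_{j-1}=\tQ_jy_j=y_j-\tA_j\xi_j,\qquad\xi_j=\tA_j^\dag y_j .
\]
Then $y^t\Dr_k=y_0^tr_0-y_k^tr_k$. This difference is the sum over $j$ of $y_{j-1}^t(r_{j-1}-r_j)-(y_j-y_{j-1})^tr_j$. Using $\tA_j^ty_{j-1}=0$ and $A_j^tr_j=0$ gives the exact identity
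\begin{equation}\label{eqn:transpose}
y^t\Dr_k=-\sum_j\big(y_{j-1}^t\,\DA_j\,x_j+r_j^t\,\DA_j\,\xi_j\big).
\end{equation}
Each term pairs $\DA_j$ with a matrix of rank at most $2$, like the one \citet{Grcar2010} found for a single step.

By the theorem of Pythagoras, $\sum\|A_jx_j\|^2=1-\|r_k\|^2\le1$. Hence $\sum\|x_j\|^2\le\sigma^{-2}$, and likewise $\sum\|\xi_j\|^2\le\tilde\sigma^{-2}$. The Cauchy--Schwarz inequality yields\footnote{A telescoping sum is combined with these two facts in the same way in proofs of the quantum union bound \citep{ODonnell2022}.}
\begin{equation}\label{eqn:schwarz}
|y^t\Dr_k|\le\frac1\sigma\Big(\sum_j\|\DA_j^t\,y_{j-1}\|^2\Big)^{1/2}+\frac1{\tilde\sigma}\Big(\sum_j\|\DA_j^t\,r_j\|^2\Big)^{1/2}.
\end{equation}
Each sum is at most $\|\DA\|_F^2$. For unrelated unit vectors $r_j$ the second sum could be $k\|\DA\|^2$. However, successive residuals cannot change direction quickly without becoming short, so they fit inside a small ellipsoid.\footnote{The lemma is a matrix analogue of Agmon's inequality, which bounds $\max f^2$ by the product of the $L^2$ norms of $f$ and $f'$. The two-sided exponential in section \ref{sec:spectral-lower} is the extremal function of that inequality.}

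\begin{lemma}\label{lem:ellipsoid}
Let $r_1,\dots,r_k$ be obtained from a unit vector by successive orthogonal projections. There is a symmetric matrix $K$ such that every $K-r_jr_j^t$ is positive semidefinite and $\trace K\le(1+\sqrt{2k})/2$.
\end{lemma}

\begin{proof}
Put $r_{k+1}=0$. For $2\le i\le k+1$, the vector $d_i=r_{i-1}-r_i$ is orthogonal to $r_i$. Let
\[
B_i=r_{i-1}r_{i-1}^t-r_ir_i^t=d_id_i^t+d_ir_i^t+r_id_i^t ,
\]
and let $B_i^+$ result from replacing the negative eigenvalues of $B_i$ by zero. Since $r_jr_j^t=\sum_{i>j}B_i$, the matrix $K=\sum_iB_i^+$ has the first property.

The nonzero eigenvalues of $B_i$ are those of a $2\times2$ matrix with trace $\|d_i\|^2$ and determinant $-\|d_i\|^2\|r_i\|^2$. Therefore
\[
2\trace B_i^+=\|d_i\|^2+\sqrt{\|d_i\|^4+4\|d_i\|^2\|r_i\|^2}\le\|d_i\|^2+\sqrt{2(\|r_{i-1}\|^4-\|r_i\|^4)}.
\]
The $k$ numbers $\|d_i\|^2$ sum to at most $1$, and so do the $k$ differences of fourth powers. The Cauchy--Schwarz inequality gives $2\trace K\le1+\sqrt{2k}$.
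\end{proof}

It follows that
\[
\sum_j\|\DA_j^t\,r_j\|^2\le\sum_j\trace(\DA_j^tK\DA_j)=\trace(K\DA\,\DA^t)\le\|\DA\|^2\trace K .
\]
The lemma applies equally to $y_{k-1},\dots,y_0$. Equation (\ref{eqn:schwarz}) therefore gives
\begin{equation}\label{eqn:spectral}
\|\tT-T\|\le\Big(\frac1\sigma+\frac1{\tilde\sigma}\Big)\min\Bigg\{\|\DA\|_F,\ \sqrt{\frac{1+\sqrt{2k}}2}\;\|\DA\|\Bigg\}.
\end{equation}
As $\DA\to0$, $\tilde\sigma\to\sigma$, which proves the upper limit in equation (\ref{eqn:fourth}).

\subsection{One spectral norm, lower bound}
\label{sec:spectral-lower}

Let $n=2L+1\ge k$, and index the coordinate vectors $e_i$ of $\reals^n$ modulo $n$. Let $U$ be the cyclic shift, $Ue_i=e_{i+1}$. Take a unit vector $g$ with $g^tUg=\cos\psi$ for some $0<\psi<\pi/2$, and put
\[
g_j=U^jg,\qquad a_j=(g_{j-1}-\cos\psi\;g_j)/\sin\psi .
\]
The vector $a_j$ has unit length and is orthogonal to $g_j$. Fitting $g_{j-1}$ by $a_j$ therefore gives the coefficient $\sin\psi$ and the residual $\cos\psi\;g_j$. In $\reals^{2n}$ choose
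\[
A_j=\begin{bmatrix}a_j&0\\0&a_{k+1-j}\end{bmatrix},\quad
E_j=-\begin{bmatrix}0&e_j\\e_{k+1-j}&0\end{bmatrix},\quad
b=\begin{bmatrix}g\\0\end{bmatrix},\quad
y=\begin{bmatrix}0\\g\end{bmatrix}.
\]
Each $A_j$ has orthonormal columns, and so does $[E_1\ \cdots\ E_k]$. Thus the $E_j$ are admissible for $\chisp$. At $\varepsilon=0$ the vectors in equation (\ref{eqn:transpose}) are
\begin{align*}
r_j&=\cos^j\psi\begin{bmatrix}g_j\\0\end{bmatrix},&
x_j&=\cos^{j-1}\psi\begin{bmatrix}\sin\psi\\0\end{bmatrix},\\
y_{j-1}&=\cos^{k+1-j}\psi\begin{bmatrix}0\\g_{k+1-j}\end{bmatrix},&
\xi_j&=\cos^{k-j}\psi\begin{bmatrix}0\\\sin\psi\end{bmatrix}.
\end{align*}
Divide that equation by $\varepsilon$ and let $\varepsilon\to0$. All $2k$ terms are equal, because $g_j^te_j=g^te_0$. Hence
\begin{equation}\label{eqn:lower}
\chisp\ge y^t\dot r_k=2k\,(g^te_0)\sin\psi\cos^k\psi .
\end{equation}

Let the entries of $g$ be a positive multiple of $\zeta^{|i|}$ for $|i|\le L$, where $0<\zeta<1$. Summing geometric series shows that, as $L\to\infty$,
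\[
\cos\psi\to\frac{2\zeta}{1+\zeta^2},\qquad\sin\psi\to\tau,\qquad(g^te_0)^2\to\tau,\qquad\text{where}\quad\tau=\frac{1-\zeta^2}{1+\zeta^2}.
\]
The right side of equation (\ref{eqn:lower}) tends to $2k\,\tau^{3/2}(1-\tau^2)^{k/2}$. Choosing $\zeta$ so that $\tau^2=3/(2k+3)$ proves the lower limit in equation (\ref{eqn:fourth}).

If the two columns of each $A_j$ are used as consecutive steps, then the nonzero terms in the limit of equation (\ref{eqn:transpose}) are unchanged. Fourth root growth thus also occurs when every step has a single unit column.

\subsection{Summary of results}

\ \par

\begin{theorem}[\scshape Square root law]\label{thm:square}
For the recurrence (\ref{eqn:problem}) with $k\ge2$ matrices of full column rank and $b\ne0$, the condition number $\chi$ of equation (\ref{eqn:definitions}) satisfies
\[
\chi^2\le\inf_{s>0}\frac{\prod_j(1+s\kappa_j^2)-\sin^2\theta}s\le\Big(1+\frac1{k-1}\Big)^{k-1}\sum_j\kappa_j^2 .
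\]
For every choice of $\kappa_j\ge1$ and $\theta\in[0,\pi/2]$, the first inequality is an equality for some problem with $5\times3$ matrices. The bound (\ref{eqn:main}) holds for all orthogonal projections, and its constant is the smallest possible for each $k$.
\end{theorem}

\begin{proof}
The bounds are in section \ref{sec:form}, and attainment is in section \ref{sec:attain}.
\end{proof}

\begin{theorem}[\scshape Finite gaps]\label{thm:finite}
If $k\ge2$ and $0<k\delta^2\le3/2$, then $\Omega_k(\delta)$ is given by equations (\ref{eqn:RGH}, \ref{eqn:Omega}) and is attained by projections of rank $2$ in $\reals^4$. If $k\to\infty$ and $k\delta^2\to\gamma$ for any $0<\gamma<\infty$, then
\[
\Omega_k(\delta)^2\to\frac4\rho\exp\Big(\frac{\rho-1}{\rho+1}\Big),\qquad\text{where}\quad\rho>1,\quad\rho-\frac1\rho=\frac4\gamma .
\]
\end{theorem}

\begin{proof}
Sections \ref{sec:finite-upper} and \ref{sec:finite-lower} prove the first statement. In the limit, $R\to\rho$, both $G$ and $H$ tend to $1$, and $k\log G\to\gamma(\rho-1)^2/(4\rho)=(\rho-1)/(\rho+1)$. The second statement then follows from equation (\ref{eqn:bracket}).
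\end{proof}

\begin{theorem}[\scshape Fourth root law]\label{thm:fourth}
If all $A_j$ and $A_j+\DA_j$ have full column rank, then the bound (\ref{eqn:spectral}) holds. The supremum of $\chisp$ over all dimensions lies between the limits (\ref{eqn:fourth}), so it has order $k^{1/4}$. The lower limit remains valid when each $A_j$ is required to have two orthonormal columns.
\end{theorem}

\begin{proof}
See sections \ref{sec:spectral-upper} and \ref{sec:spectral-lower}.
\end{proof}

\section{Comparison with published bounds}
\label{sec:comparison}

\subsection{Bounds that add the steps}

Because $\Phi$ is attained, it cannot exceed the sum in equation (\ref{eqn:additive}) or any other valid bound in terms of the $\kappa_j$ and $\theta$. When the $\kappa_j$ are equal, the sum overestimates the condition number of every problem by more than the factor $\sqrt{k/e}$. Table \ref{tab:compare} shows the effect for three norms.

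\begin{table}[ht]
\caption{\it First order coefficients in bounds on $\|\Dr_k\|/\|b\|$ when each $A_j$ has orthonormal columns. The middle column results from equations (\ref{eqn:gap}, \ref{eqn:additive}).}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
norm of the perturbation&adding the steps&theorems \ref{thm:square} and \ref{thm:fourth}\\
\hline\hline
$\max_j\|\DA_j\|_2$&$k$&$c_k\sqrt k$\\
$\|\DA\|_2$&$k$&$(2+\sqrt{8k})^{1/2}$\\
$\|\DA\|_F$&$\sqrt k$&$c_k$\\
\hline
\end{tabular}
\end{table}

\subsection{The bounds of Gao}

For a unit vector $b$, let $\ell=\sum\|(I-Q_j)b\|^2$. \citet{Gao2015} proved that $1-\|Tb\|^2\le4\ell$, and that the sine of the angle between $b$ and a nonzero $Tb$ is at most $\sqrt\ell$. These bounds have the advantage of involving only the action of the projections on $b$. They are informative when the residuals stay near $b$. Equation (\ref{eqn:main}) compares two sequences that may both travel far from $b$. Indeed, the problem that attains $c_k$ has $r_k=0$.

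\subsection{Bounds for noisy Kaczmarz iterations}

\citet{Elfving2014} showed that noise in the right side causes an error bounded by a multiple of the square root of the iteration count. Equation (\ref{eqn:kaczmarz}) below extends that rate to noise in the matrix. \citet[thm.\ 3.1]{Bergou2024} allow both kinds of noise. They bound the expected squared distance to the solution for randomly chosen rows, in terms of the smallest nonzero singular value of the whole perturbed matrix. Their bound describes the eventual accuracy. The present one describes the separation of the perturbed and unperturbed iterates after $k$ steps in any order, and it does not involve that singular value.

\section{Discussion}
\label{sec:discuss}

\subsection{Kaczmarz's method with a perturbed matrix}

Suppose the blocks of equations $A_j^tz=f_j$ have a common solution $z_*$. Blocks may be repeated. The block Kaczmarz iterates $z_j=z_{j-1}+(A_j^t)^\dag(f_j-A_j^tz_{j-1})$ satisfy $z_k-z_*=T(z_0-z_*)$. Run the same steps from $z_0$ with full rank matrices $\tA_j$ and right sides $f_j+\Delta f_j$, which need not be consistent. Then
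\[
\tilde z_j-z_*=\tQ_j(\tilde z_{j-1}-z_*)+h_j,\qquad h_j=(\tA_j^t)^\dag(\Delta f_j-\DA_j^tz_*).
\]
Thus $\tilde z_k-z_k=(\tT-T)(z_0-z_*)+p_k$, where $p_0=0$ and $p_j=\tQ_jp_{j-1}+h_j$. The two terms of $p_j$ are orthogonal, so $\|p_k\|^2\le\sum\|h_j\|^2$. By theorem \ref{thm:square},
\begin{equation}\label{eqn:kaczmarz}
\|\tilde z_k-z_k\|\le\|z_0-z_*\|\sqrt{\textstyle e\sum_j\delta_j^2}+\sqrt{\textstyle\sum_j\|h_j\|^2}.
\end{equation}
For single rows stored with relative error $\varepsilon$, the number of steps before this bound becomes comparable to $\|z_0\|+\|z_*\|$ has order at least $\varepsilon^{-2}$. Adding the steps guarantees only $\varepsilon^{-1}$.

\subsection{Relaxation}

Replace each $Q_j$ by $(1-\omega_j)I+\omega_jQ_j$ with $0<\omega_j<2$, and do the same to $\tQ_j$. The triangular matrix in the proof of lemma \ref{lem:step} becomes $\left[\begin{smallmatrix}I&\omega F\\0&(1-\omega)I\end{smallmatrix}\right]$. By the Cauchy--Schwarz inequality,
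\[
\|p+\omega Fq\|^2\le\Big(1+\frac{\omega\|F\|^2}{2-\omega}\Big)\big(\|p\|^2+\omega(2-\omega)\|q\|^2\big).
\]
Since $\omega(2-\omega)+(1-\omega)^2=1$, the squared norm of that matrix is at most $1+\omega\|F\|^2/(2-\omega)$. The relaxed factors still have norm at most $1$, so the proof of equation (\ref{eqn:main}) gives
\[
\|\tT-T\|^2\le c_k^2\sum_j\frac{\omega_j}{2-\omega_j}\,\delta_j^2 .
\]
No square root law is possible at $\omega_j=2$, where the factors are reflections. An even number $k$ of alternating reflections in two lines at angle $\psi$ is a rotation by $k\psi$, whose sensitivity to $\psi$ is $k$.

\subsection{Scope of the results}

The theorems give worst cases, and an individual problem may be much better conditioned. They concern errors in the matrices, such as those of measurement or low precision storage. Rounding errors committed in updating $r_j$ are a separate matter; \citet{Derezinski2026} analyze them for Kaczmarz's method. If $A_j$ is built from earlier residuals, as in the Lanczos iteration, then equation (\ref{eqn:main}) remains true but the gaps $\delta_j$ may themselves grow. Two values are not determined here: $\Omega_k(\delta)$ for fixed $k$ with $k\delta^2>3/2$, and the best coefficient of $k^{1/4}$ in equation (\ref{eqn:fourth}).

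\end{document}
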